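\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\Emp}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Sample Complexity Lower Bound\\
for Gradient Descent in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Livni's lower bound for full-batch Gradient Descent (GD) in non-smooth Stochastic Convex Optimization. In dimension $d$, with $m$ examples, learning rate $\eta$ and $T$ iterations, the excess population loss of GD can be $\Omega(\min\{d/m,1\}\cdot\min\{\eta\sqrt T,1\})$, whichever subgradient oracle is used. Our loss is an explicit maximum of affine functions. On it, GD zigzags with period two while drifting along a straight line, so the whole trajectory is verified by checking three gradient steps. The argument also strengthens the theorem: the original bound stops growing once $T$ exceeds order $d^3$, and ours has no such restriction.
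\end{abstract}

\section{Introduction}

In Stochastic Convex Optimization (SCO), a learner sees $m$ random convex Lipschitz functions and tries to minimize their expectation. Generalization in this model depends on the algorithm. Some methods learn with a number of examples that is independent of the dimension, while an empirical risk minimizer (ERM) may overfit \cite{shalev}. Feldman \cite{feldman} showed that a badly chosen ERM needs a sample of size linear in the dimension $d$, and Carmon, Livni and Yehudayoff \cite{carmon} showed that the worst-case error of an ERM is $\tilde O(d/m+1/\sqrt m)$.

It took several works to place Gradient Descent (GD) in this picture. For $T$ iterations with learning rate $\eta$, Bassily, Feldman, Guzm\'an and Talwar \cite{bassily} bounded its generalization gap by $O(\eta\sqrt T+\eta T/m)$. Amir, Koren and Livni \cite{amir} showed that the term $\eta\sqrt T$ is necessary in exponential dimension, and Schliserman, Sherman and Koren \cite{ssk} showed this in polynomial dimension. Livni \cite{livni} then reached linear dimension. He proved that, for $T=O(d^3)$, there are instances on which
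\begin{equation}\label{eq:informal}
\textrm{Excess population loss of GD}=\Omega\left(\min\left\{\frac dm,1\right\}\cdot\min\left\{\eta\sqrt T,1\right\}\right).
\end{equation}

The proof in \cite{livni} has two stages. In the first, the subgradient oracle is allowed to see the whole sample. It steers GD along a staircase built from blocks of coordinates, and the trajectory is analyzed by three nested inductions. The second stage removes the dependence of the oracle on the sample. It hashes the sample and the time into one coordinate, using reals that are linearly independent over the rationals, and then obtains the loss by convex interpolation through all possible trajectories. To our knowledge this has remained the only route to \eqref{eq:informal}. Vansover-Hager, Koren and Livni \cite{vkl} adapt both stages to multi-pass SGD. Burla and Livni \cite{burla} give a direct construction in linear dimension for a different bound, $\Omega(\min\{\sqrt{\eta T/m^{3/2}},1\})$ when $\eta T>\sqrt m$, and rely on \cite{livni} for the term $\eta\sqrt T$.

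We prove \eqref{eq:informal} with neither stage. We write down the loss, give a closed formula for the iterates that is valid for every sample, and check that formula directly. The remaining ingredients are a greedy code and Markov's inequality. There is no case analysis on the relative sizes of $T$ and $d$, and the condition $T=O(d^3)$ is not needed.

\section{Background}

We work in the setting of \cite{livni}. Let $\W$ be the Euclidean unit ball of $\R^d$, let $\Z$ be a finite set, and let $f(w,z)$ be convex and Lipschitz in $w$ for each $z\in\Z$. We write $[k]=\{1,\dots,k\}$, $w(i)$ for the $i$th coordinate of $w$, and $e_i$ for the $i$th standard basis vector.

\paragraph{First order optimization}
A subgradient of $f(\cdot,z)$ at $w$ is a vector $\xi$ with $f(w',z)\ge f(w,z)+\xi\cdot(w'-w)$ for all $w'\in\W$. A \emph{first order oracle} selects a subgradient $\Orc_z(w)$ for each $w$ and $z$. Our loss is a maximum of finitely many affine functions, which we call \emph{pieces}. A piece is \emph{dominant} at $w$ if it is strictly larger there than every other piece. If $\|w\|<1$, the loss coincides with a dominant piece on a neighborhood of $w$ contained in $\W$. In that case every oracle must return the gradient of this piece.

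\subsection*{Learning}
The learner receives a sample $S=(z_1,\dots,z_m)$, drawn i.i.d.\ from a distribution $D$ on $\Z$, and is judged by the population loss $F(w)=\mathbb{E}_{z\sim D}[f(w,z)]$. We bound $F(w)-F(0)$ from below, which also bounds the excess loss $F(w)-\min_{\W}F$.

\subsection*{Gradient Descent}
Let $\Pi$ denote the projection onto $\W$. GD starts at $w_0=0$ and computes
\[
w_t=\Pi\left[w_{t-1}-\frac{\eta}{m}\sum_{i=1}^m\Orc_{z_i}(w_{t-1})\right],\qquad t=1,\dots,T.
\]
For $0\le s<T$ define the suffix average $\bar w_s=\frac1{T-s}\sum_{t=s+1}^Tw_t$. The usual output of GD is $\bar w_0$, and the last iterate is $\bar w_{T-1}$.

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $d\ge4096$, $T\ge10$, $m\ge1$ and $\eta>0$. There are a finitely supported distribution $D$ and a convex, $2$-Lipschitz loss $f(w,z)$ on $\R^d$ with the following property. With probability at least $1/2$ over $S\sim D^m$, for every first order oracle and every $0\le s<T$,
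\[
F(\bar w_s)-F(0)\ \ge\ \frac1{50000}\cdot\min\left\{\frac dm,1\right\}\cdot\min\left\{\eta\sqrt T,1\right\}.
\]
\end{theorem}

For the same range of parameters, \cite[Theorem 1]{livni} gives a $4$-Lipschitz loss on $\R^{d+1}$ and the bound
\[
F(\bar w_0)-F(0)\ \ge\ \frac{1}{2\cdot272\cdot16^2}\cdot\min\left\{\frac d{1032m},1\right\}\cdot\min\left\{\eta\sqrt{\min\{\lfloor d^3/136\rfloor,T\}},1\right\}.
\]
Since $2\cdot272\cdot16^2=139264$, each of these three factors is at most its counterpart in Theorem~\ref{thm:main}. Applying Theorem~\ref{thm:main} in dimension $d+1$ therefore recovers that result with its constants. The extension to suffix averages in \cite{livni} is covered as well, with one loss for all suffixes.

Two regimes are of particular interest. In \cite{livni}, the first requires $d=\Omega(m+T^{1/3})$ and the second requires $T=O(m^{3/2})$.

\begin{corollary}
Let $d\ge4096$ and $T\ge10$. On the instance of Theorem~\ref{thm:main}, with probability at least $1/2$, the excess loss of GD is $\Omega(\min\{\eta\sqrt T,1\})$ if $d=\Omega(m)$, and it is $\Omega(\min\{d/m,1\})$ if $\eta=\Omega(1/\sqrt T)$.
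\end{corollary}

\subsection{Discussion}

\paragraph{The cubic restriction}
The staircase in \cite{livni} moves within the set of minimizers of the empirical loss, and it runs out of moves after order $d^3$ steps. The theorem does not require the iterates to be exact minimizers. We let their empirical loss exceed the minimum by $O(\eta)$, and this slack allows the same two gradients to be reused throughout the run.

\paragraph{Scope}
The reduction in \cite{livni} is a general tool that also applies to stochastic methods \cite{vkl}. We bypass it and do not reprove it. We also do not address the question raised in \cite{livni} of whether the product in \eqref{eq:informal} can be improved to $\min\{d/m,\eta\sqrt T,1\}$.

\section{Technical Overview}

In this informal part assume $\eta\le1/\sqrt T$. An example is a symbol $z\in[k]$, where $k=\Theta(d)$. Each set $A\subseteq[k]$ is assigned a unit codeword $v_A$, and distinct codewords have small inner product. Feldman's function \cite{feldman}, in the form also used in \cite{burla}, makes the example $z$ penalize every direction $v_B$ with $z\notin B$. If $A$ is the set of observed symbols, then $v_A$ is penalized by every unseen symbol and by no training example. Our task is to make GD travel a distance of order $\eta\sqrt T$ along $v_A$.

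\subsection*{Finding the direction}
Here we use an existing mechanism. A linear term writes the sample into the first iterate. A maximum with one term for each possible sample then has a unique maximizer, and its gradient contains the desired codeword. This way of encoding and decoding is due to Schliserman, Sherman and Koren \cite{ssk}. As in Burla and Livni \cite{burla}, the stored message is the histogram of the sample.

\subsection*{Traveling along it}
The natural attempt is to use $\max_B\{-\beta\,v_B\cdot u\}$ with slope $\beta=1/\sqrt T$. This fails because moving $u$ along $v_A$ lowers the term of $A$ faster than all the others, so that term immediately stops being the maximum. To keep GD moving, \cite{ssk} spends a fresh subspace on every step, and \cite{livni} builds the staircase.

We use instead the familiar zigzag of the subgradient method in a narrow valley. Consider the function
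\[
(x,u)\mapsto\max\{x,\ -x-\beta u\}
\]
on the plane, and start from a small $x>0$ and $u=0$. One step decreases $x$ by $\eta$. The next restores $x$ and increases $u$ by $\eta\beta$. This repeats as long as $\beta u<\eta$, so in $T$ steps $u$ grows to about $\eta\sqrt T/2$.

Now let $x$ and $u$ be vectors, and place one such valley along each codeword. At odd times $x=0$, and the stored histogram selects the valley of $A$. At even times $x=-\eta v_A$ and $u=\rho v_A$ with $\beta\rho\le\eta/2$, so
\[
-v_B\cdot x-\beta\,v_B\cdot u=(\eta-\beta\rho)\,v_B\cdot v_A .
\]
The coefficient $\eta-\beta\rho$ is positive, so the maximum is again attained at $B=A$. Thus the displacement of a single step in $x$ outweighs all the drift accumulated in $u$. This use of the zigzag is the new ingredient of the proof.

\subsection{The construction}\label{sec:construction}

We need a standard code of Gilbert--Varshamov type. For completeness, we construct it in Section~\ref{sec:code}.

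\begin{lemma}\label{lem:code}
For every $k\ge1$ there are unit vectors $v_A\in\R^{128k}$, indexed by the sets $A\subseteq[k]$, such that $0\le v_A\cdot v_B\le1/4$ whenever $A\ne B$.
\end{lemma}

Let $k=\lfloor d/257\rfloor$ and $\Z=[k]$, and write
\[
w=(y,x,u)\in\R^k\times\R^{128k}\times\R^{128k}.
\]
The loss ignores the other $d-257k$ coordinates. They stay at zero, and we omit them. Set
\[
r=\min\{\eta\sqrt T,1\},\qquad \beta=\frac1{\sqrt T},\qquad \sigma=r\beta,\qquad \alpha=\frac\sigma\eta\le1,
\]
and let $\delta$ be any number with $0<\delta<\sigma/(2\sqrt k)$. As in \cite{livni}, the factor $\alpha$ shortens the steps when $\eta$ is large.

Let $\Emp\subseteq\R^k$ be the finite set of histograms $\frac1m\sum_{i=1}^me_{z_i}$ of samples of size $m$. For $q\in\Emp$ put $a_q=q/\|q\|$ and $v_q=v_{\supp(q)}$. Distinct histograms are nonnegative and are not proportional, so
\begin{equation}\label{eq:inner}
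0\le a_q\cdot a_p<1\quad\text{and}\quad 0\le v_q\cdot v_p\le1\qquad\text{for all }q\ne p\text{ in }\Emp.
\end{equation}
Define
\begin{align*}
g(w,z)&=\max\Big\{0,\ \max_{B\subseteq[k]:\,z\notin B}\big(v_B\cdot u-r/8\big)\Big\}&&\text{(Feldman's function)},\\
h_z(w)&=\delta-y(z)/2&&\text{(writes the sample)},\\
P_q(w)&=a_q\cdot y+v_q\cdot x&&\text{(steps out)},\\
Q_q(w)&=-a_q\cdot y-v_q\cdot x-\beta\,v_q\cdot u&&\text{(steps back and drifts)}.
\end{align*}
The loss is
\begin{equation}\label{eq:loss}
f(w,z)=\max\Big\{g(w,z),\ \ \alpha h_z(w),\ \ \max_{q\in\Emp}\alpha P_q(w),\ \ \max_{q\in\Emp}\alpha Q_q(w)\Big\}.
\end{equation}
It is a maximum of finitely many affine functions with gradients of norm at most $\sqrt{2+\beta^2}$, so it is convex and $2$-Lipschitz. Note also that $f\ge g\ge0$ and that $f(0,z)=\alpha\delta\le\delta$.

\subsection{The trajectory}

The next lemma, proved in Section~\ref{sec:trajectory}, describes the entire run of GD.

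\begin{lemma}\label{lem:trajectory}
Let $S\in[k]^m$ be any sample, let $p$ be its histogram, and let $\lambda=\|p\|/2$. For every first order oracle, the iterates of GD on the loss \eqref{eq:loss} satisfy, for $1\le t\le T$ and $j_t=\lfloor(t-1)/2\rfloor$,
\begin{equation}\label{eq:trajectory}
w_t=\begin{cases}
\sigma\,\big(\lambda a_p,\ 0,\ j_t\beta v_p\big)&\text{if $t$ is odd},\\[2pt]
\sigma\,\big((\lambda-1)a_p,\ -v_p,\ j_t\beta v_p\big)&\text{if $t$ is even}.
\end{cases}
\end{equation}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}

Let $\eps=\min\{d/m,1\}$, and take the loss \eqref{eq:loss} with $\delta$ small enough that also $\delta\le10^{-7}\eps r$. Let $D$ give mass $\eps/(4d)$ to each of the symbols $1,\dots,k-1$, and the remaining mass to $k$.

Fix a sample with histogram $p$, and let $A=\supp(p)$ be its set of symbols. By Lemma~\ref{lem:trajectory}, the $u$-component of $w_t$ is $(rj_t/T)\,v_A$. The sequence $j_t$ is nondecreasing, so its average over any suffix is at least
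\[
\frac1T\sum_{t=1}^Tj_t\ \ge\ \frac1T\sum_{t=1}^T\frac{t-2}2\ =\ \frac{T-3}4\ \ge\ \frac{7T}{40},
\]
where we used $T\ge10$. If $z\notin A$, the set $B=A$ appears in the definition of $g(\cdot,z)$, and hence
\[
f(\bar w_s,z)\ \ge\ g(\bar w_s,z)\ \ge\ \frac{7r}{40}-\frac r8\ =\ \frac r{20}.
\]
Since $f\ge0$ and $F(0)\le\delta$, it follows that for every oracle and every $s$,
\begin{equation}\label{eq:missing}
F(\bar w_s)-F(0)\ \ge\ \frac r{20}\,D\big([k]\setminus A\big)-\delta.
\end{equation}

It remains to bound the mass of the unseen symbols. Each of $1,\dots,k-1$ appears in $S\sim D^m$ with probability at most $m\eps/(4d)\le1/4$. By Markov's inequality, with probability at least $1/2$, at most half of them appear. For $d\ge4096$ we have $k-1\ge d/257-2\ge d/300$, so on this event
\[
D\big([k]\setminus A\big)\ \ge\ \frac{k-1}2\cdot\frac\eps{4d}\ \ge\ \frac\eps{2400}.
\]
The right-hand side of \eqref{eq:missing} is then at least $\eps r/48000-10^{-7}\eps r\ge\eps r/50000$. \qed

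\subsection{Proof of Lemma~\ref{lem:code}}\label{sec:code}

There are $2^{20k}$ words of length $4k$ over an alphabet of $32$ letters. At most $\binom{4k}{k}32^{3k}\le2^{19k}$ of them agree with a given word in $k$ or more positions. We can therefore pick $2^k$ words greedily so that any two agree in fewer than $k$ positions. In each word, replace every letter by the corresponding standard basis vector of $\R^{32}$, and divide the result by $\sqrt{4k}$. This gives unit vectors in $\R^{128k}$. The inner product of two of them is the fraction of positions in which the words agree, which lies in $[0,1/4]$. \qed

\subsection{Proof of Lemma~\ref{lem:trajectory}}\label{sec:trajectory}

Let $w_0=0$, and let $w_1,\dots,w_T$ denote the points on the right-hand side of \eqref{eq:trajectory}. We show that a step of GD maps $w_t$ to $w_{t+1}$ for every $0\le t<T$. We use that $j_t\le T/2$, and that $1/(2\sqrt k)\le\lambda\le1/2$ because $p$ is a probability vector. In particular, $\delta<\sigma\lambda\le\sigma/2$.

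All these points lie in the interior of $\W$, since
\[
\|w_t\|^2\le\sigma^2(2+T/4)\le2/T+1/4<1 .
\]
Moreover, $g(w_t,z)=0$ for every $z$ in the sample. Indeed, $z\notin B$ implies $B\ne\supp(p)$, so $v_B\cdot v_p\le1/4$, while the $u$-component of $w_t$ is $\rho v_p$ with $0\le\rho\le r/2$.

So for $z$ in the sample it suffices to compare the functions $h_z$, $P_q$ and $Q_q$. If one of them is positive at $w_t$ and strictly larger than the rest, then $\alpha$ times that function is the dominant piece of $f(\cdot,z)$, and it determines the answer of the oracle. Recall that $\eta\alpha=\sigma$.

\paragraph{The first step}
At the origin, $h_z=\delta>0$ and $P_q=Q_q=0$ for all $q$. Hence $\alpha h_z$ is dominant, and GD moves to
\[
\frac\sigma m\sum_{i=1}^m\big(e_{z_i}/2,\,0,\,0\big)=\sigma\,(p/2,\,0,\,0)=w_1 .
\]

\paragraph{Odd $t$}
At $w_t$ we have, by \eqref{eq:inner},
\[
P_q=\sigma\lambda\,a_q\cdot a_p,\qquad Q_q\le0,\qquad h_z\le\delta<\sigma\lambda .
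\]
The unique largest of these is $P_p=\sigma\lambda>0$. Hence $\alpha P_p$ is dominant for every $z$ in the sample, and GD moves to $w_t-\sigma(a_p,v_p,0)=w_{t+1}$.

\paragraph{Even $t\ge2$}
At $w_t$ we have, again by \eqref{eq:inner},
\[
Q_q=\sigma(1-\lambda)\,a_q\cdot a_p+\sigma(1-j_t/T)\,v_q\cdot v_p,\qquad P_q\le0,\qquad h_z\le\delta+\sigma/2<\sigma .
\]
Both $1-\lambda$ and $1-j_t/T$ are at least $1/2$, so the unique largest of these is $Q_p\ge\sigma$. Hence $\alpha Q_p$ is dominant for every $z$ in the sample, and GD moves to $w_t+\sigma(a_p,v_p,\beta v_p)=w_{t+1}$.

\medskip\noindent
In each case the new point lies in $\W$, so the projection leaves it unchanged. \qed

\end{document}
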